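# Comparative probabilities without numbers: a complexity study

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming decides whether finitely many comparative probability judgements agree with some probability measure, and which further comparisons they then imply. We ask what these tasks cost when probability measures are replaced by de Finetti's qualitative axioms. Deciding whether strict judgements on a finite space extend to a complete order that satisfies these axioms is NEXPTIME-complete. It remains so if, for a fixed $k\ge3$, any $k$ comparisons of the order must agree with a probability measure. Without the completeness axiom, the cost of deriving a comparison follows the graphical classification of Erreygers and Miranda. It is polynomial for elementary assessments and arborescences, NP-complete for singular acyclic assessments, PSPACE-complete for acyclic ones, and EXPTIME-complete in general.

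*Keywords:* Comparative probabilities, de Finetti's axioms, cancellation conditions, natural extension, computational complexity

## 1. Introduction

Judgements of the form '$A$ is at least as probable as $B$' can be used in two ways. We may read them as constraints on an unknown probability measure, or we may reason with them directly, by means of the axioms of de Finetti [4]. Kraft, Pratt and Seidenberg [9] showed that the two readings differ: some orders satisfy the axioms and yet agree with no measure. The missing requirements form an infinite family of cancellation conditions [6, 9, 16].

Erreygers and Miranda [5], extending work of Miranda and Destercke [13], take the first route. They attach a digraph to a set of judgements and examine in turn acyclic digraphs, singular assessments and arborescences. They also touch twice on the second route. In [5, Section 3] they list qualitative rules that detect redundant judgements, before setting them aside in favour of lower previsions. In [5, Section 4.4] they note that strict judgements can be compatible only if no cycle of comparisons can be derived from them.

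This suggests a question that, to our knowledge, has not been asked: *what does it cost to check consistency and redundancy by the qualitative axioms alone, and how does that cost depend on the digraph?* Qualitative reasoning is often thought to be the simpler kind; see the discussion in [8, Section 1.1]. We show that here it is provably the harder one. Both numerical problems are linear programmes, whereas their qualitative counterparts behave as follows.

| Assessment | Deriving a comparison (no completeness axiom) | Extending strict judgements to a complete order |
|---|---|---|
| elementary, or an arborescence | polynomial | polynomial |
| singular and acyclic | NP-complete | always possible |
| acyclic | PSPACE-complete | always possible |
| arbitrary | EXPTIME-complete | NEXPTIME-complete |

Our main result is the last entry, together with the fact that no fixed number of cancellation conditions lowers it. The entries 'always possible' come from [5, Proposition 13].

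Section 2 defines the problems. Section 3 treats complete orders, and Section 4 treats derivations. We discuss related work in Section 5 and open problems in Section 6. All proofs are in the appendix.

## 2. Comparative assessments and qualitative inference

Let $\mathcal X$ be a set of $n$ atoms. An *assessment* is a set $\mathcal C=\{(A_i,B_i):1\le i\le m\}$ of judgements, where $A_i$ and $B_i$ are disjoint non-empty subsets of $\mathcal X$. We put $g_i:=\mathbb I_{A_i}-\mathbb I_{B_i}$ and $\mathcal K_{\mathcal C}:=\{g_1,\dots,g_m\}$, and we identify a comparison of disjoint events with its gamble in
$$\mathcal T:=\{-1,0,1\}^{\mathcal X}.$$
In all decision problems the atoms are listed explicitly and events are lists of atoms. Hardness refers to polynomial-time many-one reductions.

The digraph $\mathcal G_{\mathcal C}$ of [5] has a node for every atom and a node $\xi_i$ for every judgement. Its edges go from the atoms of $A_i$ to $\xi_i$, and from $\xi_i$ to the atoms of $B_i$. We call $\mathcal C$ *acyclic* if $\mathcal G_{\mathcal C}$ has no directed cycle, *singular* if the $B_i$ are pairwise disjoint, and *elementary* if all $A_i$ and $B_i$ are singletons. An *arborescence* is a tree directed away from a root.

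### 2.1. The numerical reading

The credal set $\mathcal M_{\mathcal C}$ consists of the mass functions $p$ with $\langle p,g_i\rangle\ge0$ for all $i$. The set $\mathcal M^\succ_{\mathcal C}$ consists of those for which all these inequalities are strict. We say that $\mathcal C$ *entails* $f\in\mathcal T$ if $\langle p,f\rangle\ge0$ for every $p\in\mathcal M_{\mathcal C}$. By Farkas's lemma, this means that $f$ is a non-negative combination of the $g_i$ and the indicators $\mathbb I_x$. Entailment and the non-emptiness of $\mathcal M^\succ_{\mathcal C}$ can be decided in polynomial time [15].

### 2.2. The qualitative reading

De Finetti's axioms for a relation $\succeq$ on $2^{\mathcal X}$ are the following.

* **F1.** $A\succeq\emptyset$ for every $A$.
* **F2.** If $A\succeq B$ and $B\succeq C$, then $A\succeq C$.
* **F3.** If $C\cap(A\cup B)=\emptyset$, then $A\succeq B\Leftrightarrow A\cup C\succeq B\cup C$.
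* **F4.** Any two events are comparable, and $\emptyset\not\succeq\mathcal X$.

A comparison is *derivable* from $\mathcal C$ if it belongs to every relation that includes $\mathcal C$ and satisfies F1–F3. A relation that satisfies F1–F4 is a *qualitative probability*. It *realises* $\mathcal C$ if $A_i\succeq B_i$ and $B_i\not\succeq A_i$ for every $i$. Derivable comparisons are entailed, and $\mathcal C$ is realisable whenever $\mathcal M^\succ_{\mathcal C}\ne\emptyset$.

Call $\mathcal D\subseteq\mathcal T$ *closed* if it contains $0$ and every $\mathbb I_x$, and contains $f+g$ whenever $f,g\in\mathcal D$ and $f+g\in\mathcal T$. The next lemma is the usual passage to discrete cones [3, 6], stated for incomplete relations.

**Lemma 1.** *A relation $\succeq$ satisfies F1–F3 if and only if there is a closed set $\mathcal D$ such that $A\succeq B\Leftrightarrow\mathbb I_A-\mathbb I_B\in\mathcal D$.*

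Hence a non-zero $f\in\mathcal T$ is derivable exactly when it has a *derivation*. This is a finite binary tree with labels in $\mathcal T$ and root $f$, in which every leaf is a judgement $g_i$ or an indicator $\mathbb I_x$, and every other node is the sum of its two children.

**Example 1.** Take the assessment $\{1,2\}\succeq\{3,4\}$, $\{1\}\succeq\{2\}$, $\{3\}\succeq\{4\}$ of [5, Example 4]. It entails $\{1\}\succeq\{4\}$, because $\mathbb I_1-\mathbb I_4=(g_1+g_2+g_3)/2$. The values of each of these four gambles sum to zero, so a derivation could have no indicator among its leaves. As the $g_i$ are linearly independent, it would have to use each of them half a time. The comparison is therefore not derivable.

## 3. Realising an assessment

Call a qualitative probability *$k$-representable* if, for any $k$ pairs of events, some probability measure orders each of these pairs as it does. For orders without ties, this implies the cancellation conditions of [6] for up to $k$ pairs, whatever their multiplicities. By Helly's theorem, an $n$-representable order agrees with a single measure. So realisability by an $n$-representable order just means that $\mathcal M^\succ_{\mathcal C}\neq\emptyset$. For fixed $k$ the situation is very different.

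**Theorem 2.** *For every language in NEXPTIME there is an algorithm that, given a word and an integer $k\ge3$, produces an assessment $\mathcal C$ in time polynomial in $k$ and the length of the word, such that:*

1. *if the word is in the language, then $\mathcal C$ is realised by a $k$-representable qualitative probability without ties;*
2. *otherwise, no qualitative probability realises $\mathcal C$.*

**Corollary 3.** *Realisability is NEXPTIME-complete. For every fixed $k\ge3$, so is realisability by a $k$-representable qualitative probability. None of these problems belongs to NP.*

The last assertion needs no unproven hypothesis. A mass function is a short certificate that strict judgements are numerically consistent. Qualitative consistency has, in general, no certificate that can be checked in time polynomial in the size of the assessment.

The difficulty in the proof is that a complete order has to decide all $3^n$ comparisons, and not only those that a reduction is interested in. We therefore build a linear subspace whose intersection with $\mathcal T$ is known exactly. A probability measure decides the comparisons outside this subspace, and those inside it encode a computation.

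A *frame* consists of the following data.

* A finite set $W$ of *wires*, partitioned into linearly ordered *registers*.
* A set of Boolean clauses, each on two or three distinct wires. The wires of a three-literal clause lie in one register.
* A simple graph with node set $V$ and labels $s_a\in\mathbb Z^W$ for $a\in V$. For every edge $ab$ we require $s_a-s_b=\pm\mathbb I_Z$, where the *scope* $Z$ of the edge is a single wire or a union of (possibly empty) initial segments of registers.

An assignment $\omega\in\{0,1\}^W$ is *admissible* for an edge if it satisfies every clause whose wires all lie in the scope. With the product taken pointwise, we put
$$u_{ab}(\omega):=\big(\mathbb I_a-\mathbb I_b,\ (s_a-s_b)\,\omega\big).$$
This vector belongs to $\Lambda:=\{(t,z)\in\mathbb R^V\times\mathbb R^W:\sum_at_a=0\}$. Note that $u_{ba}(\omega)=-u_{ab}(\omega)$ and $u_{ab}(\omega)+u_{bc}(\omega)=u_{ac}(\omega)$.

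**Lemma 4.** *From a frame one can compute in polynomial time a set $\mathcal X$ and an injective linear map $\Phi\colon\Lambda\to\mathbb R^{\mathcal X}$ with two properties. The values of every gamble in $\Phi(\Lambda)$ sum to zero. The non-zero elements of $\Phi(\Lambda)\cap\mathcal T$ are exactly the gambles $\Phi(u_{ab}(\omega))$, where $ab$ is an edge in either direction and $\omega$ is admissible for it.*

## 4. Derivability and the digraph

The construction behind Theorem 2 also settles derivability for arbitrary assessments, and with it the cycle test of [5, Section 4.4] when derivations use F1–F3.

**Theorem 5.** *Derivability is EXPTIME-complete, even for assessments with $\mathcal M_{\mathcal C}\neq\emptyset$. So is deciding whether $-g_i$ is derivable from $\mathcal C$ for some $i$.*

We now impose the graphical restrictions of [5], one at a time.

### 4.1. Acyclic digraphs

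An acyclic assessment is always realisable, but its consequences can still be hard to find.

**Theorem 6.** *Derivability from acyclic assessments is PSPACE-complete.*

The reason is that a derivation may use a judgement exponentially often, even though the digraph has no cycle.

### 4.2. Singular assessments

If the assessment is also singular, every derivation has polynomial size. The remaining difficulty is to arrange its leaves in a tree.

**Theorem 7.** *Derivability from singular acyclic assessments is NP-complete, even for comparisons that are known to be entailed.*

For realisability, singularity removes the gap between the two readings, with or without cycles.

**Proposition 8.** *A singular assessment is realisable if and only if $\mathcal M^\succ_{\mathcal C}\ne\emptyset$.*

### 4.3. Arborescences and elementary assessments

A matrix is *totally unimodular* if all its square submatrices have determinant $0$ or $\pm1$.

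**Proposition 9.** *Suppose that the matrix with columns $g_1,\dots,g_m$ is totally unimodular. Then a comparison is derivable if and only if it is entailed, and $\mathcal C$ is realisable if and only if $\mathcal M^\succ_{\mathcal C}\neq\emptyset$. This applies if $\mathcal C$ is elementary or if the undirected graph underlying $\mathcal G_{\mathcal C}$ is a forest, and in particular to arborescences.*

The elementary case is close to the results of Harrison-Trainor, Holliday and Icard [7] on lifting an order from atoms to events, and we claim no novelty for it.

## 5. Connection with other fields

### 5.1. Logics of probability

Ibeling, Icard, Mierzewski and Mossé [8] compare propositional languages for probability. Satisfiability for the additive ones, including the purely comparative language, is NP-complete. Their languages differ in syntax, but all are interpreted by probability measures. Our results concern a change of semantics.

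### 5.2. Preferences and vector addition

The closest complexity results that we know of come from two other areas. Bouveret, Endriss and Lang [2] prove that dominance in conditional importance networks is PSPACE-complete. In those networks a common set may be added to both sides of a statement, but it may not be cancelled from a derived comparison. Axiom F3 allows both, which is why our derivations are trees rather than paths.

Mazowiecki and Pilipczuk [12] prove that reachability in bounded branching vector addition systems is EXPTIME-complete. There, control states prescribe which sums may be formed. Here any two derived gambles may be added, so all control has to come from the bound on their values. Neither result concerns extension to a complete order satisfying F3.

### 5.3. Origins of the techniques

Building a non-representable order by breaking the ties of a measure goes back to [9]; see also [11]. Taylor and Zwicker [17] use the same idea to satisfy all short cancellation conditions for simple games. Reading an exponentially long table through several copies that are tested against each other is familiar from multi-prover proofs [1]. We also use the standard encodings of computations by tableaux and of circuits by clauses [14].

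## 6. Conclusions

De Finetti's axioms yield fewer conclusions than probability measures, at a much higher worst-case cost. Moreover, the classes that were introduced in [5] to describe extreme points correspond to successive complexity classes for qualitative inference.

Several questions remain open. Our reductions compare large events, and we do not know the complexity when all events have bounded size. We have not classified derivability for singular assessments with cycles. Nor have we determined the cost of deciding whether a comparison holds in every *complete* order that includes a given acyclic assessment.

## Appendix: Proofs

**Proof of Lemma 1.** Assume F1–F3. By F3, whether $A\succeq B$ depends only on $\mathbb I_A-\mathbb I_B$, which defines $\mathcal D$. By F1, $\mathcal D$ contains $0$ and every $\mathbb I_x$.

Let $f,g\in\mathcal D$ with $f+g\in\mathcal T$. At each atom, the integers $0$, $g(x)$ and $f(x)+g(x)$ differ pairwise by at most one, so a common shift places them in $\{0,1\}$. This gives events with $\mathbb I_A-\mathbb I_B=f$ and $\mathbb I_B-\mathbb I_C=g$, and F2 yields $f+g\in\mathcal D$.

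Conversely, for a closed $\mathcal D$, axioms F2 and F3 are immediate, and F1 follows by adding indicators. ∎

**Proof of Lemma 4.** Put $c_w(t):=\sum_at_as_a(w)$. For a literal $l$ on the wire $w$, define the linear form $[l]$ as $c_w-z_w$ if $l$ is positive, and as $z_w$ if $l$ is negative. Consider these linear forms on $\Lambda$:

* (a) $t_a$ for every node, $t_a+t_b$ for distinct nodes, and $t_a-t_b$ for distinct non-adjacent nodes;
* (b) $z_w$ and $2z_w-c_w$ for every wire;
* (c) $[l_1]+[l_2]$ for every clause $l_1\vee l_2$;
* (d) $[l_1]+[l_2]+[l_3]-c_w$ for every clause $l_1\vee l_2\vee l_3$, where $w$ is the earliest of its wires.

Give each form two atoms, on which $\Phi$ takes the value of the form and its negative. Then $\Phi$ is injective and the values of $\Phi(t,z)$ sum to zero.

The forms (a) all take values in $\{-1,0,1\}$ exactly when $t=0$ or $t=\mathbb I_a-\mathbb I_b$ for an edge $ab$. Indeed, the first two families allow at most one entry $1$ and at most one entry $-1$, the entries sum to zero, and the third family excludes just the non-edges. For such $t$ we have $c_w\in\{-1,0,1\}$, and the forms (b) are in range exactly when $z_w\in\{0,c_w\}$ for all $w$. So (a) and (b) leave precisely $0$ and the vectors $u_{ab}(\omega)$ of the edges.

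Take such a vector, with scope $Z$. Reversing the edge if necessary, assume that $c=\mathbb I_Z$. Then $[l]$ equals $1$ if the wire of $l$ is in $Z$ and $l$ is false, and $0$ otherwise. Hence a form (c) is out of range exactly when its clause lies in $Z$ and is violated. The same holds for a form (d) when $w\in Z$. When $w\notin Z$, the condition on scopes leaves at most one wire of the clause in $Z$, and the form is in range. ∎

We next fix the problem from which we reduce. A *rule system* consists of a string $y^*\in\{0,1\}^\kappa$ and Boolean circuits that decide sets $F\subseteq\{0,1\}^\kappa$ and $R_\wedge,R_\vee\subseteq(\{0,1\}^\kappa)^3$. A *model* is a set $U\supseteq F$ of strings with $y^*\notin U$ such that:

* if $(y_1,y_2,y_3)\in R_\wedge$ and $y_1,y_3\in U$, then $y_2\in U$;
* if $(y_1,y_2,y_3)\in R_\vee$ and $y_2\in U$, then $y_1\in U$ or $y_3\in U$.

**Lemma 10.** *Having a model is NEXPTIME-hard. For systems with $R_\vee=\emptyset$, having no model is EXPTIME-hard.*

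**Proof.** This is the usual tableau argument. Take a deterministic one-tape verifier that runs for an exponential number $T$ of steps on the input followed by a binary certificate of prescribed exponential length. Assume that it leaves its verdict in a fixed cell. Regard the state as part of the symbol under the head.

Strings of polynomial length can encode the fact 'true', the facts 'at time $t$, cell $i$ holds this symbol', and the conjunctions of two such facts about adjacent cells. Let $F$ contain 'true', the initial contents of the cells outside the certificate, and the contents of two unvisited boundary cells at all times. Let $R_\vee$ say that 'true' implies that each certificate cell initially holds $0$ or $1$. Let $R_\wedge$ form the conjunctions, and infer the next content of a cell from a conjunction and a fact that together describe the cell and its two neighbours. Let $y^*$ say that the verdict at time $T$ is rejection. Circuits for these sets can be built in polynomial time.

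The true facts of an accepting computation form a model. Conversely, a model contains the initial facts for some certificate, and hence all facts of that computation, which must therefore accept. For a deterministic machine there is no certificate and $R_\vee=\emptyset$. Since EXPTIME is closed under complement, the second claim follows. ∎

**Proof of Theorem 2.** Fix a rule system and $k\ge3$.

*Step 1: bans.* A *ban* is a triple $(I,\varepsilon,R)$, where $I$ is a non-empty set of consecutive elements of $\{1,2,3\}$, $\varepsilon=\pm1$, and $R$ is a set of tuples $(y_i)_{i\in I}$ decided by a circuit. Maps $U_1,U_2,U_3\colon\{0,1\}^\kappa\to\{-1,1\}$ *respect* it if no tuple in $R$ has $U_i(y_i)=\varepsilon$ for all $i\in I$. With $\Delta$ the equality relation, we use the eight bans
$$(\{1,2\},\pm1,\Delta),\quad(\{2,3\},\pm1,\Delta),\quad(\{1\},-1,F),\quad(\{1\},+1,\{y^*\}),$$
$$(\{1,2,3\},+1,R_\wedge),\quad(\{1,2,3\},-1,R_\vee).$$
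The first four say that $U_1=-U_2=U_3$. Given this, the others say that $\{y:U_1(y)=1\}$ is a model.

*Step 2: registers and clauses.* Take a circuit with gates of fan-in at most two that maps $y$, read as an integer, to the binary expansions of $1,y,\dots,y^{k-1}$. Create three registers $W_1,W_2,W_3$, each with a wire for every input and gate of this circuit, and with clauses saying that every gate has the correct value. A one-literal clause, here or below, is replaced by two equivalent two-literal clauses in the same register.

The satisfying assignments of $W_i$ are then vectors $\operatorname{code}(y)$, one for each $y$. A linear map sends $\operatorname{code}(y)$ to $(1,y,\dots,y^{k-1})$. By Vandermonde's determinant, *any $k$ distinct codes are linearly independent*.

Each ban $(I,\varepsilon,R)$ receives a private register $W'$, with a wire for every input and gate of the circuit for $R$. Its clauses say that the gates are correct and that the output is $1$. Two-literal clauses also equate each input wire with the corresponding input wire of $W_i$, $i\in I$. Put $Z:=W'\cup\bigcup_{i\in I}W_i$. An assignment satisfies all clauses within $Z$ exactly when, on $Z$, it consists of the codes of a tuple in $R$ and the computation on that tuple.

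*Step 3: the graph.* Start with three disjoint *core edges* $a_ia_i'$, labelled by
$$s_{a_i}=\sum_{l\ge i}\mathbb I_{W_l},\qquad s_{a_i'}=\sum_{l>i}\mathbb I_{W_l}.$$
For each ban, list $I$ as $i_1,\dots,i_r$, in increasing order if $\varepsilon=1$ and in decreasing order otherwise. Let $(\alpha_j,\beta_j)$ be $(a_{i_j},a'_{i_j})$ in the first case and $(a'_{i_j},a_{i_j})$ in the second. Then $s_{\alpha_j}-s_{\beta_j}=\varepsilon\mathbb I_{W_{i_j}}$, and $s_{\beta_j}=s_{\alpha_{j+1}}$ for $j<r$.

Complete the edges $\alpha_j\to\beta_j$ to a directed cycle by the following paths. All nodes other than the $\alpha_j$ and $\beta_j$ are new and private to the ban. The edges of these paths are called *steps*, and a step is *idle* if it does not change the label.

* $\Pi_0$ leads from $q$ to $b_0$. It has one step for each wire $w$ of $W'$, in order, along which the label decreases by $\varepsilon\mathbb I_w$.
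* For $1\le j\le r$, $\Pi_j^-$ leads from $b_{j-1}$ to $\alpha_j$, and $\Pi_j^+$ from $\beta_j$ to $b_j$. Each has $k+1$ idle steps.
* $\Pi_\infty$ leads from $b_r$ to $q$. It has one step for each wire $w$ of $Z$, register by register and in order, along which the label increases by $\varepsilon\mathbb I_w$. It ends with $k+1$ idle steps.

The labels are consistent, because $s_{\beta_j}=s_{\alpha_{j+1}}$ and the changes around the cycle sum to zero. Now triangulate the cycle by joining

* $q$ to all other nodes of $\Pi_0$ and to $b_1,\dots,b_r$;
* $\alpha_j$ to all nodes of $\Pi_j^+$, and all nodes of $\Pi_j^-$ to $b_j$;
* $b_r$ to all other nodes of $\Pi_\infty$.

All scopes have the required form, so this is a frame. Apply Lemma 4, and let $\mathcal K_{\mathcal C}$ consist of the gambles $\Phi(u_{ab}(\omega))$ for all steps $a\to b$. A step has at most one wire in its scope, so every $\omega$ is admissible and the step contributes at most two judgements. The construction takes polynomial time. We write $v_i(y)$ for $\Phi(u_{a_ia_i'}(\omega))$ when $\omega$ equals $\operatorname{code}(y)$ on $W_i$.

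*Step 4: from an order to a model.* Fix a ban and a tuple $(y_i)\in R$. Let $\omega$ consist, on $Z$, of its codes and its computation. This $\omega$ is admissible for every edge of the triangulated cycle. Call the gambles $\Phi(u_{ab}(\omega))$ of the directed edges of the cycle the *boundary gambles*. They are the $\varepsilon v_i(y_i)$, $i\in I$, together with judgements that belong to this ban.

> (★) If a closed set $\mathcal D$ contains all boundary gambles except possibly one, then it contains the negative of that one.

To see this, remove the exceptional edge, leaving a path $e_0\to\dots\to e_N$. Every edge $e_ie_j$ of the triangulation with $j>i+1$ lies in a triangle $e_ie_le_j$ with $i<l<j$, and $u_{e_ie_j}(\omega)=u_{e_ie_l}(\omega)+u_{e_le_j}(\omega)$. By induction on $j-i$, the gamble of each such edge is in $\mathcal D$. The edge $e_0e_N$ gives (★).

Suppose that a qualitative probability with closed set $\mathcal D$ realises $\mathcal C$. Put $U_i(y):=1$ if $v_i(y)\in\mathcal D$, and $U_i(y):=-1$ otherwise. By F4, $U_i(y)v_i(y)\in\mathcal D$ in both cases. If a ban were violated, (★) would put the negative of a judgement in $\mathcal D$, which is impossible. So the rule system has a model. This proves part 2.

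*Step 5: from a model to signs.* Now let $U_1,U_2,U_3$ respect all bans. For each edge and each admissible $\omega$, we declare exactly one of $\pm u_{ab}(\omega)$ *positive*. Within a ban, if the scope includes $W_{i_j}$, then $\omega$ equals some $\operatorname{code}(y)$ there, and we put $\eta_j:=\varepsilon U_{i_j}(y)$. The rules are as follows.

* (i) The steps, the edges from $q$ to the nodes of $\Pi_0$, and the edges from $b_r$ to the nodes of $\Pi_\infty$ are positive in this direction.
* (ii) The edges from $\alpha_j$ to the nodes of $\Pi_j^+$, and from the nodes of $\Pi_j^-$ to $b_j$, are positive in this direction if and only if $\eta_j=1$.
* (iii) For $1\le j\le r$, the edge from $q$ to $b_j$ is positive in this direction if and only if $\eta_1=\dots=\eta_j=1$.

On a core edge, rule (ii) makes $a_i\to a_i'$ positive exactly when $U_i(y)=1$, so the different bans agree. Rules (i) and (iii) agree on $qb_r$. Indeed, its scope is $Z$, so an admissible assignment encodes a tuple of $R$, and then not all $\eta_j$ equal $1$.

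*Step 6: any $k$ positive vectors lie in an open half-space.* Choose at most $k$ positive vectors. We construct a functional
$$\varphi(t,z)=\sum_a\theta_at_a+\langle\pi,z\rangle$$
that is positive on all of them.

The chosen vectors whose scope includes $W_i$ involve at most $k$ codes there. By linear independence, we can define $\pi$ on $W_i$ so that $\langle\pi|_{W_i},\operatorname{code}(y)\rangle=U_i(y)$ for these codes. Let $\pi=0$ on the private registers. Fix $M>\sum_w|\pi_w|$ and a small $\delta>0$.

Let $\theta=0$ on the six core nodes. In each ban put $\theta_{b_j}:=(2j-3)/4$ for $0\le j\le r$, so that $|\theta_{b_j}|\le3/4$. Each of the paths $\Pi_j^\pm$ and $\Pi_\infty$ has an idle step that carries no chosen vector. Select one and call it the *gap*; there $\theta$ may jump freely. Extend $\theta$ as follows:

* along $\Pi_0$, it decreases by $\delta$ at every step;
* along $\Pi_j^\pm$, it decreases by $\delta$ at every step other than the gap;
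* along $\Pi_\infty$, it decreases by $M$ at every step before the gap, and by $\delta$ at every step after it.

We check the sign of $\varphi$ on the chosen vectors, edge by edge. It is positive on all steps other than the gaps, on the edges from $q$ to $\Pi_0$, and on the edges from $b_r$ to the nodes of $\Pi_\infty$ before the gap.

On an edge $a\to b$ of rule (ii), its value is $\eta_j+\theta_a-\theta_b$. Up to $O(\delta)$, the difference $\theta_a-\theta_b$ is $0$, $-1/2$ or $-\theta_{b_j}$. So the value has the sign of $\eta_j$.

On the edge $q\to b_j$, its value is
$$\eta_1+\dots+\eta_j-j/2+O(\delta).$$
This is positive if all these $\eta$'s equal $1$. Otherwise it is at most $j/2-2+O(\delta)\le-1/2+O(\delta)$. This matches rule (iii).

Finally, an edge from $b_r$ to a node of $\Pi_\infty$ after the gap has scope $Z$, so not all $\eta_j$ equal $1$. Its value is $r/2-(\eta_1+\dots+\eta_r)+O(\delta)\ge1/2+O(\delta)$. Thus $\varphi$ is as required when $\delta$ is small enough.

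*Step 7: the order.* Put $L:=\Phi(\Lambda)$. The uniform mass function lies in $L^\perp$, and each $f\in\mathcal T\setminus L$ vanishes only on a proper subspace of $L^\perp$. Hence there is a strictly positive mass function $p\in L^\perp$ with $\langle p,f\rangle\ne0$ for all $f\in\mathcal T\setminus L$.

Let $\mathcal D$ consist of $0$, the images under $\Phi$ of the positive vectors, and the $f\in\mathcal T$ with $\langle p,f\rangle>0$. It includes $\mathcal K_{\mathcal C}$ and all indicators. By Lemma 4, it contains exactly one of $\pm f$ for every non-zero $f\in\mathcal T$.

Take at most $k$ non-zero elements of $\mathcal D$. Step 6 and the injectivity of $\Phi$ give $\psi\in\mathbb R^{\mathcal X}$ with $\langle\psi,f\rangle>0$ for those that lie in $L$. For small $\gamma>0$, normalising $p+\gamma\psi$ yields a mass function under which all of them have positive expectation.

Since $k\ge3$, no three non-zero elements of $\mathcal D$ sum to zero. So if $f,g\in\mathcal D\setminus\{0\}$ and $0\ne f+g\in\mathcal T$, then $-(f+g)\notin\mathcal D$, and hence $f+g\in\mathcal D$. Thus $\mathcal D$ is closed. By Lemma 1 it defines a $k$-representable qualitative probability without ties that realises $\mathcal C$. ∎

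**Proof of Corollary 3.** Hardness follows from Theorem 2. For membership, guess a subset of $\mathcal T$ and check F1–F4 and the judgements in exponential time. Checking $k$-representability takes at most $3^{nk}$ linear feasibility tests. Finally, NP $\ne$ NEXPTIME by the non-deterministic time hierarchy theorem [18]. ∎

**Proof of Theorem 5.** The smallest closed set that includes $\mathcal K_{\mathcal C}$ can be computed by saturation in exponential time.

For hardness, apply the construction above with $k=3$ to a rule system with $R_\vee=\emptyset$. The uniform distribution belongs to $\mathcal M_{\mathcal C}$. Let $g$ be the judgement of an idle step of the ban $(\{1\},+1,\{y^*\})$. If there is a model, then $\mathcal C$ is realisable, so the negative of no judgement is derivable.

Suppose that there is no model, and let $\mathcal D$ be the set of derivable gambles. Applying (★) to three of the equality bans gives
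$$v_1(y)\in\mathcal D\ \Leftrightarrow\ -v_2(y)\in\mathcal D\ \Rightarrow\ v_3(y)\in\mathcal D.$$
Applying it to the bans for $F$ and $R_\wedge$ then shows that $U:=\{y:v_1(y)\in\mathcal D\}$ includes $F$ and obeys the rules in $R_\wedge$. As $U$ is not a model, $y^*\in U$. A last application of (★) gives $-g\in\mathcal D$. Both claims now follow from Lemma 10. ∎

**Proof of Theorem 6.** *Membership.* Order the atoms as $x_1,\dots,x_n$ so that each $A_i$ precedes $B_i$ [5, Proposition 10], and give $x_j$ the weight $2^{n-j}$. Every possible leaf has weight at least $1$, and every element of $\mathcal T$ has weight below $2^n$. So a derivation has fewer than $2^n$ leaves.

Guess a derivation from the root down, treating the child with fewer leaves by a recursive call and the other by iteration. The recursion depth is at most $n$, so this takes polynomial space. By Savitch's theorem [14], the problem is in PSPACE.

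*The reduction.* The following problem is PSPACE-hard: given a circuit $\Gamma\colon\{0,1\}^\kappa\to\{0,1\}^\kappa$ and strings $\alpha,\beta$, decide whether $\Gamma^T(\alpha)=\beta$ for $T=2^\kappa-1$. Indeed, let $\Gamma$ be the step function of a polynomial-space machine whose halting configurations are fixed points, with $\beta$ the only accepting one.

By adding copying, discarding and identity gates, write $\Gamma$ as a sequence of gates of bounded arity in which each wire is written by one gate and read by one other gate. An *inner* wire is written before it is read. Each of the $\kappa$ *state* wires is read first, as an input, and written later, as the corresponding output. Add two gates without wires at each end, and number the gates $1,\dots,\ell$. We may assume that $\ell\ge7$.

Define the following *moves*. There is one start move. Each of the gates $1$ and $\ell$ has $\kappa$ moves, indexed by $0,\dots,\kappa-1$. Every other gate has one move for each assignment to the wires that it reads; this determines what it writes.

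For a vector $\lambda$ indexed by the moves, let $\sigma$ be the entry of the start move and $N_i$ the sum of the entries of gate $i$. Let $r_{w,b}$ and $o_{w,b}$ be the sums over the moves that read and write, respectively, the bit $b$ on the wire $w$. Create one atom for each linear form in the table below, where $[\cdot]$ denotes a truth value. The last column defines the gamble $f$ to be derived.

| | Form | Range | Value of $f$ |
|---|---|---|---|
| (a) | $\sigma,\ \ -\sigma,\ \ N_\ell-N_1$ | | $1,\ -1,\ 0$ |
| (b) | $\sigma-N_i+N_j$ | $i<j$ | $1$ |
| (c) | $\sigma-N_i-N_j+N_{i'}+N_{j'}$ | $i<j<i'<j'$ | $1$ |
| (d) | $\sigma-o_{w,b}+r_{w,b}$ | $w$ inner, $b\in\{0,1\}$ | $1$ |
| (e) | $[\alpha_w=b]\sigma-N_1-r_{w,b}+o_{w,b}+N_\ell$ | $w$ state, $b\in\{0,1\}$ | $[\beta_w=b]$ |
| (f) | $C_j:=\lambda_{1,j}-\sum_{j'>j}\lambda_{1,j'}$ | $0\le j<\kappa$ | $1$ |
| (g) | $C'_j:=-\lambda_{\ell,j}+\sum_{j'>j}\lambda_{\ell,j'}$ | $0\le j<\kappa$ | $-1$ |

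The judgement of a move lists its coefficients in these forms. It lies in $\mathcal T$ and takes both of the values $1$ and $-1$.

Order the moves by gate, those of gate $1$ by decreasing index and those of gate $\ell$ by increasing index, with the start move last. In every form, all negative coefficients precede all positive ones. Hence the assessment is acyclic.

*If $\Gamma^T(\alpha)=\beta$.* Begin with the start move, and add one at a time the moves of $T$ successive evaluations of $\Gamma$. In round $t$, gates $1$ and $\ell$ use the move whose index is the exponent of $2$ in $t$. Then $(C_j)_j$ and $(-C'_j)_j$ are always the binary expansions of $N_1$ and $N_\ell$.

Throughout, $N_1\ge\dots\ge N_\ell\ge N_1-1$. Moreover, $o_{w,b}-r_{w,b}$ for an inner wire, and $[\alpha_w=b]+o_{w,b}-r_{w,b}$ for a state wire, equal $1$ if $w$ currently holds $b$ and $0$ otherwise. So all partial sums lie in $\mathcal T$, and the last one is $f$.

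*If $f$ has a derivation.* Let $\lambda$ count the moves among its leaves. Indicator leaves are non-negative, so each form at $\lambda$ is at most the corresponding value of $f$. By (a), $\sigma=1$. By (f) and (g),
$$N_1=\sum_j2^jC_j\le T,\qquad -N_\ell=\sum_j2^jC'_j\le-T.$$
By (b), $N_1\ge\dots\ge N_\ell$, so all $N_i$ equal $T$. This gives equality in (a), (b), (c), (f) and (g). The two forms of any wire then add up to the sum of their values under $f$, so equality also holds in (d) and (e). Hence no leaf is an indicator.

Consider a subtree without the start move, and let $G$ be the multiset of gates of its leaves. If $i\le j$ are two members of $G$, then at most one gate above $j$ is missing from $G$. Otherwise a form (c), or a form (b) if $i=j$, would be at most $-2$ at the root of the subtree. Symmetrically, at most one gate below $i$ is missing.

If $G$ had three or four members, at most one gate would be missing on each side of its second smallest member, giving $\ell\le6$. A minimal subtree with more than two leaves has three or four, so $G$ has at most two members. If it has two, they lie in $\{1,2\}$ and $\{\ell-1,\ell\}$, and these gates have no wires.

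Follow the path from the start leaf to the root. By what we have just shown, the moves of gates with wires are added along it one at a time. At each of its nodes $\sigma=1$, so (a) and (b) give $N_1\ge\dots\ge N_\ell\ge N_1-1$. The gates therefore move in cyclic order, for $T$ rounds.

Just after an inner wire is read, (d) gives $r_{w,b}\le o_{w,b}$ for both $b$. Just after a state wire is read, $N_1-N_\ell=1$, and (e) gives $r_{w,b}\le[\alpha_w=b]+o_{w,b}$ for both $b$. In either case the two sides have the same sum over $b$, so equality holds. By induction, every value read is the one last written, or $\alpha_w$ at the first reading of a state wire. The moves thus evaluate $\Gamma^T(\alpha)$, and (e) at the root says that the result is $\beta$. ∎

**Proof of Theorem 7.** Suppose that a derivation of $f$ uses each $g_i$ exactly $\lambda_i$ times, so that $f=\sum_i\lambda_ig_i+h$ with $h\ge0$. Take $x\in A_i$. By singularity, $\lambda_i\le1+\lambda_j$ if $x\in B_j$, and $\lambda_i\le1$ if $x$ lies in no $B_j$. By acyclicity, all $\lambda_i\le m$, and then $h\le m+1$. Every derivation thus has polynomial size, and the problem is in NP.

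For hardness we use the following NP-complete problem [10]: given a family $E$ of three-element subsets of $\{1,\dots,N\}$, decide whether some set $S$ meets every member of $E$ and includes none. Take atoms $a_0$ and $a$, atoms $z_i$ and $b_i$ for $i\le N$, and atoms $x_e$ for $e\in E$. The judgements are
$$g_0\colon\ \{a_0\}\succeq\{a\},\qquad g_*\colon\ \{a\}\succeq\{z_1,\dots,z_N\}\cup\{x_e:e\in E\},$$
$$g_i\colon\ \{z_i\}\cup\{x_e:i\in e\}\succeq\{b_i\}\quad(1\le i\le N).$$
They are singular and acyclic. They entail $f:=g_0+2g_*+\sum_{i\ge1}g_i$, which equals $1$ at $a_0$, $a$ and the $x_e$, and $-1$ at the $z_i$ and $b_i$.

If $S$ is a solution, all successive partial sums of
$$g_0+g_*+\sum_{i\in S}g_i\qquad\text{and}\qquad g_*+\sum_{i\in\{1,\dots,N\}\setminus S}g_i$$
lie in $\mathcal T$. Adding the two results derives $f$.

Conversely, consider a derivation of $f$. The atoms $a_0$, $a$, $b_i$ and $z_i$ give $\lambda_0\le1$, $\lambda_*\le1+\lambda_0$, $\lambda_i\ge1$ and $\lambda_*\ge1+\lambda_i$. So $\lambda_0=\lambda_i=1$, $\lambda_*=2$ and $h=0$.

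If one child of the root contained both copies of $g_*$, its values at $a$ and the $z_i$ would force it to contain all the other leaves too, which is impossible. So each child contains one copy. By its value at $x_e$, neither child contains all three $g_i$ with $i\in e$. The indices $i\ge1$ that occur in one child therefore form a solution. ∎

**Proof of Proposition 8.** A mass function in $\mathcal M^\succ_{\mathcal C}$ induces a qualitative probability that realises $\mathcal C$. If there is none, the minimax theorem gives a non-zero $\lambda\ge0$ with $\sum_i\lambda_ig_i\le0$.

Let $S$ be the set of indices at which $\lambda$ is largest. Take $i\in S$ and $x\in A_i$. Since $x$ lies in at most one $B_j$, the inequality at $x$ shows that $x\in B_j$ for some $j\in S$, and that $x$ lies in no other $A_{i'}$ with $i'\in S$. Put $C:=\bigcup_{i\in S}B_i\setminus\bigcup_{i\in S}A_i$. For any $i_0\in S$,
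$$-g_{i_0}=\sum_{i\in S\setminus\{i_0\}}g_i+\sum_{x\in C}\mathbb I_x.$$
At each atom, at most one term is positive and at most one is negative, so all partial sums lie in $\mathcal T$. Thus $-g_{i_0}$ is derivable, and $\mathcal C$ is not realisable. ∎

**Proof of Proposition 9.** Let $M$ have as columns the $g_i$ and the $\mathbb I_x$; it is totally unimodular. We use the Hoffman–Kruskal theorem [15, Chapter 19]: a polyhedron defined by integer bounds on $\mu$ and $M\mu$ has integer vertices.

In particular, an entailed $f\in\mathcal T$ equals $M\lambda$ for an integer vector $\lambda\ge0$. We show by induction on the sum of the entries of $\lambda$ that every such $f$ is derivable. If $\lambda$ has at most one non-zero entry, then $f$ is zero or a column of $M$. Otherwise, consider
$$\{\mu:\ 0\le\mu\le\lambda,\ \ -1\le M\mu\le1,\ \ -1\le f-M\mu\le1\}$$
in the coordinates where $\lambda$ is positive. The point $\lambda/2$ is interior, so this polytope has dimension at least two. It therefore has an integer vertex $\mu$ other than $0$ and $\lambda$. By induction, $M\mu$ and $M(\lambda-\mu)$ are derivable, and so is their sum $f$.

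If $\mathcal M^\succ_{\mathcal C}=\emptyset$, then $\sum_i\lambda_ig_i\le0$ for some non-zero $\lambda\ge0$. So some $-g_i$ is entailed, hence derivable, and $\mathcal C$ is not realisable.

For an elementary assessment, the $g_i$ form the incidence matrix of a digraph, which is totally unimodular. If the graph underlying $\mathcal G_{\mathcal C}$ is a forest, the expansion of any subdeterminant has at most one non-zero term, because a forest has at most one perfect matching. ∎
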